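# Hausdorff and High-Order Wasserstein Rates for Smooth Generators using Conditional Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard form of the manifold hypothesis writes the data distribution as the image of the uniform distribution on $[0,1]^d$ under a smooth generator. In the Wasserstein distance $W_1$, this model has the same minimax exponent as a smooth density on a smooth manifold. This work shows that the agreement fails for losses that detect rare errors. First, we derive a transport bound by giving the latent code of each sample its own posterior. Then, we construct smooth generators whose distributions differ only on patches too small to contain a sample. For $d\ge3$, the minimax rate in both the Hausdorff distance and $W_\infty$ is exactly $(\log n/n)^{1/d}$ at every Hölder smoothness, so returning the training set is optimal. For infinitely smooth generators, the minimax exponent in $W_r$ is $\min\{1/2,\,1/d+1/r\}$ for every $r\in[1,\infty]$.

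## 1 Introduction

A generative model draws a latent vector from a simple prior and passes it through a generator. Statistical analyses often assume that the data arise in the same way, from an unknown smooth generator. Such a generator may fold, cross itself or have a vanishing Jacobian, so its image need not be a manifold. For the distance $W_1$, this generality is known to cost at most logarithmic factors. However, $W_1$ barely registers a small region that a model omits or invents. Those failures are measured by Wasserstein distances of higher order and by the Hausdorff distance between supports. Can the smoothness of the generator be used to control them?

PAC-Bayesian theory offers a way to avoid the geometry of the image. In their study of variational autoencoders, Mbacke et al. (2023) treat the latent space as the hypothesis class and give each sample a separate posterior. They then carry their estimates to the data space using only the Lipschitz continuity of the decoder.

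We use this idea to find how far smoothness helps, and we prove lower bounds that show where it stops helping.

### 1.1 Related Works

Let $d\ge 3$ be the latent dimension and $s$ the Hölder smoothness of the generator. Schreuder et al. (2021) studied this model under integral probability metrics. In $W_1$, Chae (2022) proved the upper bound $n^{-s/(2s+d)}$, up to logarithms, and the lower bound $n^{-s/(2s+d-2)}$. Stéphanovitch et al. (2024) attained the latter rate up to logarithms, with a latent torus and no injectivity assumption. This is also the rate for a density of smoothness $s-1$ on a manifold (Tang and Yang, 2023). These arguments need the loss to be an integral probability metric, which $W_r$ is not when $r>1$.

Results for stronger losses rely on geometric assumptions. For densities bounded below on sufficiently smooth manifolds of positive reach, Divol (2022) obtained $n^{-s/(2s+d-2)}$ in $W_r$ for every finite $r$. Aamari and Levrard (2019) estimated $C^s$ manifolds in Hausdorff distance at rate $(\log n/n)^{s/d}$. Aamari and Berenfeld (2024) treated immersed manifolds, which may intersect. For general smooth generators, the best bound we know of in $W_\infty$ or Hausdorff distance is $(\log n/n)^{1/d}$. It is the rate of the empirical measure (Shor and Yukich, 1991; García Trillos and Slepčev, 2015) and ignores smoothness. To our knowledge, whether the manifold rates extend to this model has remained open.

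Niles-Weed and Berthet (2022) found rates that deteriorate with $r$ for smooth densities that may vanish. Their lower bound forces mass to cross empty regions between separate components. A smooth generator has a connected image, so a different mechanism is needed.

### 1.2 Our Contributions

We show that the manifold rates do not extend. In the Hausdorff distance and in $W_\infty$, the minimax rate is $(\log n/n)^{1/d}$ for every $s\ge1$, including the logarithm. For infinitely smooth generators, we determine the minimax exponent in every $W_r$, and one estimator attains all these exponents at once. When $s$ and $r$ are both finite, we show that the manifold rate fails above an explicit order. In that case our upper and lower exponents differ, and they meet as $s\to\infty$ or $r\to\infty$.

Section 2 introduces the model. Section 3 gives a general bound in the latent space, and Section 4 turns it into generation guarantees. Section 5 contains the lower bounds and the minimax rates. Complete proofs are in the supplementary material.

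## 2 Preliminaries

### 2.1 Definitions and Notations

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, $\nu(f)$ for $\int f\,d\nu$, and $g\sharp p$ for the pushforward of $p$ by $g$. For $r\in[1,\infty]$, the distance $W_r(\mu,\nu)$ is the smallest $L^r$ norm of $\|X-Y\|$ over couplings $X\sim\mu$, $Y\sim\nu$. The Hausdorff distance between the supports of $\mu$ and $\nu$ is denoted $d_H(\mu,\nu)$. It satisfies $d_H\le W_\infty$.

We always take $n\ge3$, $d\ge3$ and $D\ge d+1$, and we set
$$\rho_n=\Big(\frac{\log n}{n}\Big)^{1/d},\qquad r_*=\frac{2d}{d-2}.$$
Thus $1/d+1/r_*=1/2$. Constants $c,C>0$ may depend on $d$, $D$ and the class of generators, but never on $n$ or $r$. Constants $c_d,C_d$ depend only on $d$.

### 2.2 Smooth Generators

The latent space is $\mathcal Z=[0,1]^d$, with uniform prior $p$. We observe $x_i=g(z_i)$ for $1\le i\le n$, where the codes $z_i\sim p$ are independent and hidden. The goal is to estimate $\mu=g\sharp p$.

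For $s\ge1$ and $k=\lceil s\rceil-1$, the class $\mathcal G^s(K)$ consists of the maps $g:\mathcal Z\to\mathbb R^D$ such that $\|\nabla^jg\|\le K$ for $0\le j\le k$ and $\nabla^kg$ is $(s-k)$-Hölder with constant $K$. These maps are $K$-Lipschitz. For a sequence $M=(M_j)_{j\ge0}$, the class $\mathcal G^\infty(M)$ consists of the maps with $\|\nabla^jg\|\le M_j$ for all $j$.

The minimax risk of a class $\mathcal G$ under a loss $\ell$ is
$$\mathcal R_n(\mathcal G,\ell)=\inf_{\hat\nu}\sup_{g\in\mathcal G}\mathbb E\,\ell(\hat\nu,g\sharp p),$$
where the estimator $\hat\nu$ may output any probability measure on $\mathbb R^D$.

### 2.3 A Brief Introduction to Conditional Posteriors

The usual PAC-Bayesian argument changes measure once, from a prior to a posterior. Mbacke et al. (2023, Lemma B.1) draw $n$ latent vectors from the prior and change the law of each one, at a total cost of $\sum_i\mathrm{KL}(q_i\,\|\,p)$. Decoding the average of the posteriors $q_i$ gives their *regenerated distribution*. They compare it with $g\sharp p$ by transport in the latent space (their Lemma D.2).

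We make two changes to this scheme. Our $q_i$ is the law of the true code $z_i$ given that a test fails, so no encoder is trained. We also transport the average of the $q_i$ directly, because it inherits the regularity of an empirical measure.

## 3 A General Bound with Conditional Posteriors

We define *boxes* recursively. The only box of level $0$ is $\mathcal Z$. Each box of level $k$ is halved along coordinate $1+(k\bmod d)$ into two disjoint boxes of level $k+1$.

**Assumption 1.** A probability measure $q$ on $\mathcal Z$ is called *regular* if, for every box $Q$ with $p(Q)\ge 6\log n/n$,
$$|q(Q)-p(Q)|\le\sqrt{6\,p(Q)\log n/n}.$$

The assumption says that $q$ is as evenly spread as a typical sample of size $n$. It is also preserved under averaging. Hence the average posterior is regular whenever we condition on an event on which the empirical measure of the codes is regular.

**Theorem 3.1.** *Let $\mathcal L$ be a family of at most $N_0$ bounded measurable functions on $\mathcal Z$. Let $\delta\in(0,1)$ and $H=\log(N_0/\delta)$. With probability at least $1-\delta-1/n$, every $F\in\mathcal L$ satisfies*
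$$\frac1n\sum_{i=1}^nF(z_i)\ \ge\ \inf\big\{q(F):\ q\text{ regular},\ \mathrm{KL}(q\,\|\,p)\le H/n\big\}.$$

Conditioning on the bad event is a device of Csiszár (1984) and Marton (1996). The next result shows what is gained by keeping regularity in the infimum.

**Proposition 3.2.** *Every regular $q$ admits a coupling $Z\sim p$, $Z'\sim q$ such that*
$$\|Z-Z'\|\le C_d\rho_n\ \text{ a.s.},\qquad \mathbb E\|Z-Z'\|^{r_*}\le (C_d\rho_n\log n)^{r_*}\,\mathrm{KL}(q\,\|\,p).$$

*Proof idea.* We correct the masses one level at a time, following Ajtai et al. (1984). Regularity bounds the largest imbalance at each level, and the KL divergence bounds the mean squared imbalance. At the order $r_*$, the resulting bound is the same for all boxes wider than $\rho_n$.

## 4 Generation Guarantees

**Theorem 4.1.** *Let $\mathcal G$ be a class of $K$-Lipschitz generators with an $\varepsilon$-net $g_1,\dots,g_N\in\mathcal G$ in the supremum norm, and let $H=\log(nN^2)$. There is an estimator $\hat\nu\in\{g_1\sharp p,\dots,g_N\sharp p\}$ with the following property. For each $g\in\mathcal G$, with probability at least $1-2/n$, simultaneously for all $r\in[1,\infty]$,*
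$$W_r(\hat\nu,g\sharp p)\le3\varepsilon+2C_dK\rho_n\Big(\frac{H(\log n)^{r_*}}{n}\Big)^{1/\max\{r,r_*\}}.$$

*Proof idea.* As in Yatracos (1985) and Chae (2022), each pair of candidates contributes its own test functions. Ours are dual potentials for a cost that ignores short moves and forbids long ones. Theorem 3.1 compares each test statistic with its value under a regenerated distribution, which Proposition 3.2 couples with $g\sharp p$. Gao (2023) makes a related use of transport inequalities for robust losses.

### 4.1 Generation Guarantees for Hölder Generators

**Theorem 4.2.** *For $s\ge1$, $r\in[1,\infty)$ and $t=\max\{r,r_*\}$,*
$$\mathcal R_n(\mathcal G^s(K),W_r)\le C(\log n)^2\;n^{-\frac1d-\frac{s-1}{st+d}}.$$

At $t=r_*$, the exponent is the manifold exponent $s/(2s+d-2)$. It decreases to $1/d$ as $r$ grows.

### 4.2 Generation Guarantees for Infinitely Smooth Generators

**Theorem 4.3.** *For every sequence $M$, a single estimator satisfies, for all $r\in[1,\infty]$,*
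$$\sup_{g\in\mathcal G^\infty(M)}\mathbb E\,W_r(\hat\nu,g\sharp p)\le n^{-\min\{\frac12,\ \frac1d+\frac1r\}+o(1)}.$$

The term $n^{-1/d-1/r}$ is the cost of moving mass $1/n$ over a distance $n^{-1/d}$. It may look like an artifact of the proof, since a generator with bounded derivatives cannot have a bump of height and latent width $n^{-1/d}$. We show next that it is unavoidable.

## 5 Lower Bounds and Minimax Rates

The following family has one bit for each of $m^d$ small patches. Changing a bit moves its patch and leaves the rest of the distribution exactly as it was.

**Proposition 5.1.** *Let $s\ge1$, and let $m\ge1$ and $J\ge2$ be integers. Set $L=m^{-s}/2000$, $h=2^{-J}L$ and $I=\{0,\dots,m-1\}^d$, and suppose that $h\le m^{-s^2}$. There are points $(y_v)_{v\in I}$ at mutual distances at least $h$, and $C^\infty$ generators $(g_\omega)_{\omega\in\{0,1\}^I}$ with compact support in $(0,1)^d$, such that the following hold.*

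1. *Each $g_\omega$ lies in $\mathcal G^s(K_0)$, where $K_0$ depends only on $d$ and $s$. If $m=1$, it also lies in $\mathcal G^\infty(M^0)$, where the numbers $M^0_j\ge2$ depend only on $d$ and $j$.*
2. *There are nonnegative measures $\mu_*,\alpha_v^0,\alpha_v^1$ such that $g_\omega\sharp p=\mu_*+\sum_v\alpha_v^{\omega_v}$ for all $\omega$. All the $\alpha_v^0$ and $\alpha_v^1$ have the same mass $\tau\le(4h)^d$.*
3. *If $\omega_v=0$, the image of $g_\omega$ is at distance at least $h/3$ from $y_v$. If $\omega_v=1$, the image contains $y_v$, and the ball of radius $h/9$ around $y_v$ has mass at least $c_dh^d$.*

*Proof idea.* One sheet of the generator rises by $h$ over a window of width $L$, which is wide enough to be smooth. On its own, this would be easy to detect. We cancel it on every dyadic annulus between radii $h$ and $L$, using further sheets that lie on both the raised and the flat surface and pass mass from the first to the second. The sheet for a small annulus occupies a much larger latent region, so its derivatives stay bounded. Outside the central patch, only the posterior of the latent code given $x$ changes, and the learner does not see it.

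### 5.1 Minimax Rates for Hölder Generators

**Theorem 5.2.** *For every $s\ge1$ and $K>0$, and all large $n$,*
$$c\Big(\frac{\log n}n\Big)^{1/d}\le\mathcal R_n(\mathcal G^s(K),d_H)\le\mathcal R_n(\mathcal G^s(K),W_\infty)\le C\Big(\frac{\log n}n\Big)^{1/d}.$$
*The empirical measure attains the upper bound.*

In the worst case, then, every learner either misses a true point or generates a false one, at the scale of the largest gaps in the sample.

**Theorem 5.3.** *For every $s\ge1$, $K>0$ and $r\in[1,\infty)$,*
$$\mathcal R_n(\mathcal G^s(K),W_r)\ge c\,n^{-\frac1d-\frac{1-s^{-2}}r}.$$
*This is polynomially slower than the manifold rate $n^{-s/(2s+d-2)}$ whenever $s>1$ and $r>(1+1/s)(r_*+d/s)$.*

### 5.2 Minimax Rates for Infinitely Smooth Generators

**Theorem 5.4.** *Suppose that $M_j\ge M_j^0$ for all $j$. Then, for every $r\in[1,\infty]$,*
$$\mathcal R_n(\mathcal G^\infty(M),W_r)=n^{-\min\{\frac12,\ \frac1d+\frac1r\}+o(1)}.$$

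The parametric exponent is therefore attainable exactly when $r\le r_*$. For $d\ge7$, it is already lost in $W_3$.

## 6 Discussion and Conclusion

**The cause of the slow rates.** The generators of Proposition 5.1 vanish near the boundary of the cube. Theorems 5.2 and 5.3 therefore also hold on the latent torus of Stéphanovitch et al. (2024). The construction relies on overlapping sheets with very small Jacobians. Upper bounds on derivatives allow such sheets, while the usual manifold assumptions exclude them.

**What remains open.** For $1<s<\infty$ and $r_*<r<\infty$, Theorems 4.2 and 5.3 do not determine the exponent. Our construction also uses one normal direction, so it does not cover $D=d$. Finally, the estimator of Theorem 4.1 searches over a net and is not computationally efficient.

**Conclusion.** Placing one posterior on each latent code gives guarantees in all Wasserstein distances without any assumption on the shape of the support. Together with our lower bounds, these guarantees settle the Hausdorff and $W_\infty$ rates at every Hölder smoothness, and the $W_r$ exponent at infinite smoothness.

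---

# Supplementary Material

## A Preliminaries

Besides Pinsker's inequality and the gluing of couplings, we use four standard facts.

**Proposition A.1** (Kantorovich duality; Villani, 2009, Theorems 4.1 and 5.10). *Let $\Gamma:\mathbb R^D\times\mathbb R^D\to[0,\infty]$ be lower semicontinuous. The minimum of $\mathbb E\,\Gamma(Y,Y')$ over couplings of $\nu$ and $\nu'$ is attained. It equals the supremum of $\nu(\varphi)+\nu'(\psi)$ over bounded continuous $\varphi,\psi$ with $\varphi(y)+\psi(y')\le\Gamma(y,y')$.*

**Proposition A.2** (Tensorization). *If a probability measure $P$ on $\mathcal Z^n$ has marginals $q_1,\dots,q_n$, then $\sum_i\mathrm{KL}(q_i\,\|\,p)\le\mathrm{KL}(P\,\|\,p^{\otimes n})$.*

**Proposition A.3** (Chernoff's bound). *A binomial variable $S$ satisfies $\mathbb P(|S-\mathbb ES|>t\,\mathbb ES)\le2e^{-t^2\mathbb ES/3}$ for $0<t\le1$.*

**Proposition A.4** (Kolmogorov and Tikhomirov, 1959). *For $\varepsilon\le1$, the class $\mathcal G^s(K)$ has an $\varepsilon$-net in the supremum norm with $\log N\le C\varepsilon^{-d/s}$.*

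After changing $C$, the same holds for any subclass, with the net chosen inside that subclass.

## B Proofs of the results in Section 3

Write $\Lambda=6\log n$ and $p_n=\frac1n\sum_i\delta_{z_i}$.

**Lemma B.1.** *The measure $p_n$ is regular with probability at least $1-1/n$.*

*Proof.* At most $2n/\Lambda$ boxes have $p(Q)\ge\Lambda/n$. Apply Proposition A.3 to each, with $t^2=\Lambda/(np(Q))$. Each violates Assumption 1 with probability at most $2n^{-2}$. The union bound gives $4/(n\Lambda)\le1/n$. ∎

### B.1 Proof of Theorem 3.1

Fix $F\in\mathcal L$ and let $a$ be the infimum in the statement. It is finite because $q=p$ is admissible. Consider the event
$$E=\{p_n\text{ is regular and }p_n(F)<a\},$$
and suppose that $\mathbb P(E)\ge e^{-H}$.

Let $q_i$ be the law of $z_i$ given $E$. The conditional law of all $n$ codes has KL divergence $\log(1/\mathbb P(E))$ from $p^{\otimes n}$. Proposition A.2 therefore gives $\sum_i\mathrm{KL}(q_i\,\|\,p)\le H$.

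The average posterior $q=\frac1n\sum_iq_i$ equals $\mathbb E[p_n\mid E]$. It is regular, being an average of regular measures. By convexity, $\mathrm{KL}(q\,\|\,p)\le H/n$. Yet $q(F)=\mathbb E[p_n(F)\mid E]<a$, which contradicts the definition of $a$.

Hence $\mathbb P(E)<\delta/N_0$. A union bound over $\mathcal L$ and Lemma B.1 complete the proof. ∎

### B.2 Proof of Proposition 3.2

Set $\varrho=(8\Lambda/n)^{1/d}=48^{1/d}\rho_n$ and $\delta_k=2^{-k/d}$. For a level-$k$ box $Q$ with halves $Q^-,Q^+$, define
$$a_Q=\frac{q(Q^-)-q(Q^+)}{q(Q)},$$
with $a_Q=0$ if $q(Q)=0$. We claim that
$$|a_Q|\le A_k:=\min\{1,(\varrho/\delta_k)^{d/2}\}.\tag{B.1}$$
If $2^{-k}<4\Lambda/n$, then $A_k=1$ and the claim is trivial. Otherwise, regularity gives $q(Q)\ge2^{-k-1}$ and $|q(Q^-)-q(Q^+)|\le\sqrt{2\Lambda2^{-k}/n}$. Thus $|a_Q|\le\sqrt{8\Lambda2^k/n}=(\varrho/\delta_k)^{d/2}$.

Let $q^{(k)}$ be the measure that spreads mass $q(Q)$ uniformly over each level-$k$ box $Q$. Pinsker's inequality, the chain rule and data processing give
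$$\frac12\sum_{Q\text{ of level }k}q(Q)a_Q^2\le\mathrm{KL}(q^{(k+1)}\,\|\,p)-\mathrm{KL}(q^{(k)}\,\|\,p)\le\mathrm{KL}(q\,\|\,p).\tag{B.2}$$

Define a map $T_k$ that acts on each level-$k$ box through its splitting coordinate. It sends the first fraction $(1+a_Q)/2$ of the box affinely onto $Q^-$, and the rest affinely onto $Q^+$. Then $T_k\sharp q^{(k)}=q^{(k+1)}$. The side being split has length at most $2\delta_k$, so points of $Q$ move by at most $\delta_k|a_Q|$.

Let $Z_0\sim p$ and $Z_{k+1}=T_k(Z_k)$. By (B.1),
$$\sum_k\|Z_{k+1}-Z_k\|\le\varrho\sum_k\min\big\{\delta_k/\varrho,\ (\delta_k/\varrho)^{1-d/2}\big\}\le C_d\rho_n,$$
since both tails are geometric when $d\ge3$. Hence $Z_k$ converges to some $Z'$. Its law is $q$, because $q^{(k)}\to q$ weakly. This proves the first bound with $Z=Z_0$.

For the second bound, note that $(r_*-2)d/2=r_*$. By (B.1) and (B.2),
$$\mathbb E\|Z_{k+1}-Z_k\|^{r_*}\le\delta_k^{r_*}A_k^{r_*-2}\sum_Qq(Q)a_Q^2\le2\min\{\delta_k,\varrho\}^{r_*}\,\mathrm{KL}(q\,\|\,p).$$
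At most $1+\log_2n$ levels have $\delta_k>\varrho$, so $\sum_k\min\{\delta_k,\varrho\}\le C_d\rho_n\log n$. Minkowski's inequality gives the result, after enlarging $C_d$. ∎

## C Proofs of the results in Section 4

### C.1 Proof of Theorem 4.1

Let $\nu_j=g_j\sharp p$. With $C_d$ from Proposition 3.2, set $R=C_dK\rho_n$ and $\beta=(R\log n)^{r_*}H/n$. Define
$$\Psi(t)=\begin{cases}(t-\varepsilon)_+^{r_*},&0\le t\le\varepsilon+R,\\+\infty,&t>\varepsilon+R.\end{cases}$$
This function is convex, nondecreasing and lower semicontinuous. For a bounded continuous $f$, let
$$f^\Psi(x)=\max_{\|u\|\le\varepsilon+R}\big\{f(x+u)-\Psi(\|u\|)\big\},$$
which is again bounded and continuous.

**The estimator.** Call a pair $j<k$ *distant* if every coupling of $\nu_j$ and $\nu_k$ has $\mathbb E\,\Psi(\|Y-Y'\|/2)>\beta$. For each distant pair, Proposition A.1 provides bounded continuous $\varphi,\psi$ with
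$$\varphi(y)+\psi(y')\le2\Psi(\|y-y'\|/2),\qquad\nu_j(\varphi)+\nu_k(\psi)>2\beta.\tag{C.1}$$
Collect these functions in a family $\mathcal F$, so that $|\mathcal F|\le N^2$. Call an index $j$ *accepted* if
$$\nu_j(f)\le\frac1n\sum_{i=1}^nf^\Psi(x_i)+\beta\qquad\text{for all }f\in\mathcal F.\tag{C.2}$$
The estimator returns $\nu_j$ for the first accepted $j$, or $\nu_1$ if there is none.

**Two accepted indices are not distant.** By monotonicity and convexity,
$$2\Psi(\|y-y'\|/2)\le\Psi(\|x-y\|)+\Psi(\|x-y'\|)$$
for all $x,y,y'$. The functions in (C.1) thus satisfy $\varphi^\Psi+\psi^\Psi\le0$. If both indices of a distant pair were accepted, adding their inequalities (C.2) would give $\nu_j(\varphi)+\nu_k(\psi)\le2\beta$. This contradicts (C.1).

**A good index is accepted.** Choose $j_*$ with $\sup_z\|g_{j_*}(z)-g(z)\|\le\varepsilon$. Let $q$ be regular with $\mathrm{KL}(q\,\|\,p)\le H/n$, and take $(Z,Z')$ from Proposition 3.2. Then
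$$\|g_{j_*}(Z)-g(Z')\|\le\varepsilon+K\|Z-Z'\|\le\varepsilon+R.$$
Therefore, for every $f\in\mathcal F$,
$$\nu_{j_*}(f)\le q(f^\Psi\circ g)+K^{r_*}\,\mathbb E\|Z-Z'\|^{r_*}\le q(f^\Psi\circ g)+\beta.$$
Take the infimum over $q$, and apply Theorem 3.1 to the functions $f^\Psi\circ g$ with $N_0=N^2$ and $\delta=1/n$. It follows that $j_*$ is accepted with probability at least $1-2/n$.

**The bound.** On this event, there is a coupling $Y\sim\hat\nu$, $Y'\sim\nu_{j_*}$ with $\mathbb E\,\Psi(\|Y-Y'\|/2)\le\beta$. The variable $V=(\|Y-Y'\|/2-\varepsilon)_+$ then satisfies $V\le R$ almost surely and $\mathbb EV^{r_*}\le\beta$.

By gluing, we add $X\sim g\sharp p$ with $\|X-Y'\|\le\varepsilon$, so that $\|X-Y\|\le3\varepsilon+2V$. This proves the case $r=\infty$. For $r_*\le r<\infty$, we have
$$\mathbb EV^r\le R^{r-r_*}\beta=R^rH(\log n)^{r_*}/n.$$
For $r<r_*$, we use $W_r\le W_{r_*}$. ∎

### C.2 Proof of Theorem 4.2

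Take $\varepsilon=n^{-a}$, where
$$a=\frac{1/d+1/t}{1+d/(st)}=\frac1d+\frac{s-1}{st+d}\in\Big[\frac1d,\frac12\Big].$$
Proposition A.4 gives $H\le C\varepsilon^{-d/s}$. The bound of Theorem 4.1 is then at most
$$3\varepsilon+C(\log n)^2n^{-1/d-1/t}\varepsilon^{-d/(st)}\le C(\log n)^2n^{-a}.$$
The loss never exceeds $2K$, so the exceptional event contributes at most $4K/n$. ∎

### C.3 Proof of Theorem 4.3

Take a smallest $\varepsilon$-net of $\mathcal G^\infty(M)$ with $\varepsilon=1/n$. For every integer $s$, this class is contained in some $\mathcal G^s(K_s)$. Hence $\log N=O(n^{d/s})$ for every $s$, which means that $H=n^{o(1)}$. Apply Theorem 4.1 and use $1/d+1/r_*=1/2$. The exceptional event contributes at most $4M_0/n$. ∎

## D Proofs of the results in Section 5

### D.1 Proof of Proposition 5.1

We work in $\mathbb R^d\times\mathbb R$, call the last coordinate the *height*, and set any further coordinates to zero. Here $|\cdot|$ is the maximum norm on $\mathbb R^d$ and $\mathbf 1=(1,\dots,1)$. Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Set
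$$c_v=8Lv,\qquad y_v=(c_v,h),\qquad b(x)=h\chi(2x/L).$$
The bump $b$ vanishes for $|x|\ge L$. It equals $h$ for $|x|\le L/2$, and in particular for $|x|\le2h$.

**The main sheet.** With $x=z-\frac18\mathbf 1$, define
$$A_\omega(z)=\Big(x\,\chi(32x),\ \sum_v\omega_v\,b(x-c_v)\Big).$$
This map is supported in $[1/16,3/16]^d$. The windows $\{|x-c_v|\le2L\}$ are disjoint and lie in $\{|x|\le1/32\}$, where $\chi(32x)=1$.

**The staircase.** The next map is constant on many latent cubes, in the spirit of Whitney (1935). Fix a $C^\infty$ function $\sigma:\mathbb R\to\mathbb R$ with $\sigma(t+1)=\sigma(t)+1$ and $\sigma=0$ on $[1/4,3/4]$. Define
$$S(z)=\Big(8L\,\chi\big(8(z-\tfrac58\mathbf 1)\big)\,\big(\sigma(4m(z_i-\tfrac12))\big)_{i\le d},\ 0\Big).$$
It is supported in $[3/8,7/8]^d$. For each $v\in I$, it equals $(c_v,0)$ on a cube $P_v\subset[1/2,3/4]^d$ of side $1/(8m)$.

**The compensating sheets.** For $0\le j<J$, let
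$$L_j=2^{-j}L,\qquad\ell_j=\frac1{400\,m(j+1)^2},\qquad\gamma_j=(L_j/\ell_j)^d.$$
Since $2^{-j}(j+1)^2\le9/4$, we have $\gamma_j\le1/2$. Since $24\sum_j\ell_j<1/(8m)$, we can place disjoint cubes $z_{v,j}+\ell_j[-12,12]^d$ inside $P_v$. Define
$$w(y)=\chi(y)-\chi(2y),\qquad\zeta(y)=\chi(y/2)-\chi(4y),\qquad\xi(y)=y\,\chi(y/2).$$
Both $w$ and $\zeta$ take values in $[0,1]$. The function $w$ is supported in $\{1/2\le|y|\le2\}$, and on this set $\zeta=1$ and $\xi(y)=y$. Writing $y=(y_1,y')$, set
$$G_j(y)=\big(L_j[\xi(y)+\xi(y-8e_1)],\ b(L_jy)\,\zeta(y)\big),$$
$$\Phi_j(y)=y+\gamma_je_1\int_{-\infty}^{y_1}\big[w(t-8,y')-w(t,y')\big]\,dt.$$
The map $G_j$ vanishes outside $[-12,12]^d$. For $y$ in the support of $w$,
$$G_j(y)=(L_jy,\ b(L_jy)),\qquad G_j(y+8e_1)=(L_jy,\ 0).\tag{D.1}$$
The map $\Phi_j$ changes only the first coordinate and is the identity outside $[-2,10]\times[-2,2]^{d-1}$. Its Jacobian is
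$$\det\nabla\Phi_j(y)=1+\gamma_j[w(y-8e_1)-w(y)]\in[1/2,3/2].\tag{D.2}$$
It is therefore a diffeomorphism that preserves $[-12,12]^d$.

Put $G_j^0=G_j$ and $G_j^1=G_j\circ\Phi_j^{-1}$. The generator is
$$g_\omega(z)=A_\omega(z)+S(z)+\sum_{v\in I}\sum_{j<J}G_j^{\omega_v}\Big(\frac{z-z_{v,j}}{\ell_j}\Big).$$

**Proof of property 1.** Let $C_k$ denote constants that depend only on $d$ and $k$. We have $b(L_jy)/L_j=(h/L_j)\chi(2^{1-j}y)$ and $h\le L_j$, so the $k$-th derivatives of $G_j/L_j$ are bounded by $C_k$. By (D.2) and the inverse function theorem, the same holds for $\Phi_j^{-1}$ when $k\ge1$. Each term of the double sum thus has $k$-th derivatives bounded by
$$C_kL_j\ell_j^{-k}=C_kL\,2^{-j}\big(400m(j+1)^2\big)^k\le C_k'Lm^k.$$
These terms have disjoint supports, as do the bumps in $A_\omega$. Consequently $g_\omega=f_0+f_1+f_2$, where $f_0$ is the horizontal part of $A_\omega$, $f_1$ is its height, and
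$$\|\nabla^kf_0\|\le C_k,\qquad\|\nabla^kf_1\|\le C_khL^{-k},\qquad\|\nabla^kf_2\|\le C_kLm^{\max\{k,1\}}.$$
When $m=1$, we have $L=1/2000$, and these bounds define $M^0$.

For general $m$, we have $hL^{-s}\le2000^s$ and $Lm^s\le1$. This bounds all derivatives of order at most $s$. Write $s=k+\eta$ with $k$ an integer and $\eta\in(0,1]$. The $\eta$-Hölder constant of $\nabla^kf$ is at most $2\|\nabla^kf\|_\infty^{1-\eta}\|\nabla^{k+1}f\|_\infty^\eta$. This is $O(hL^{-s})$ for $f_1$ and $O(Lm^s)$ for $f_2$, which proves property 1.

**Proof of property 2.** For an integrable function $\theta$ on $\mathbb R^d$, define a signed measure $\Delta_v[\theta]$ by
$$\Delta_v[\theta](f)=\int\big[f(c_v+x,\,b(x))-f(c_v+x,\,0)\big]\theta(x)\,dx.$$
Change $\omega_v$ from $0$ to $1$. The main sheet changes the pushforward by $\Delta_v[\chi(\cdot/L)]$, because $\chi(x/L)=1$ wherever $b(x)\ne0$.

On the latent cube indexed by $(v,j)$, the generator is $(c_v,0)+G_j^{\omega_v}(y)$, with $dz=\ell_j^d\,dy$. By a change of variables and (D.2), the integral of $f\circ g_\omega$ over this cube changes by
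$$\ell_j^d\gamma_j\int f\big((c_v,0)+G_j(y)\big)\,[w(y-8e_1)-w(y)]\,dy=-\Delta_v[w(\cdot/L_j)](f).$$
The equality uses (D.1) and $\ell_j^d\gamma_j=L_j^d$. The weights telescope:
$$\sum_{j<J}w(x/L_j)=\chi(x/L)-\chi(x/h).$$
The total change is therefore $\Delta_v[\chi(\cdot/h)]=\alpha_v^1-\alpha_v^0$. Here, for $a\in\{0,1\}$, the measure $\alpha_v^a$ is the image of $\chi(x/h)\,dx$ under $x\mapsto(c_v+x,ah)$. Its mass is $\tau=h^d\int\chi\le(4h)^d$.

Let $\mu_*=g_{\mathbf 0}\sharp p-\sum_v\alpha_v^0$. This measure is nonnegative, since for $\omega=\mathbf 0$ the main sheet alone puts Lebesgue measure on each window at height $0$. Property 2 follows.

**Proof of property 3.** If $\omega_v=1$, then $g_\omega\sharp p\ge\alpha_v^1$, which gives both claims.

Suppose that $\omega_v=0$. Points of height $0$ are at distance at least $h$ from $y_v$. The bumps and compensating sheets of any $v'\ne v$ stay within horizontal distance $4L$ of $c_{v'}$ in the maximum norm. They are thus at distance at least $4L$ from $y_v$.

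It remains to consider the points $(c_v,0)+(x,t)$ with $(x,t)=G_j(y)$ and $t>0$. For these points $\zeta(y)>0$, so $1/4<|y|<4$ and $\xi(y-8e_1)=0$. Since $h\le L_j/2$,
$$t\le h\,\chi(y/2)\le2L_j|y|\,\chi(y/2)=2|x|.$$
Either $|x|\ge h/3$ or $t<2h/3$. In both cases, the distance from $(x,t)$ to $(0,h)$ is at least $h/3$. ∎

### D.2 A testing lemma

The first part of the next lemma is a form of Assouad's method (see Yu, 1997).

**Lemma D.1.** *Let $\mathcal G_0=\{g_\omega\}$ be the family of Proposition 5.1, and let $B=m^d$.*

*(a) If $n\tau\le1/2$, then $\mathcal R_n(\mathcal G_0,W_r)\ge c_dh(Bh^d)^{1/r}$ for all $r\in[1,\infty]$.*

*(b) If $B(1-\tau)^n\ge1$, then $\mathcal R_n(\mathcal G_0,d_H)\ge h/12$.*

*Proof.* Draw $\omega$ uniformly. By property 2, each observation can be generated in two steps. First draw a label, equal to each $v\in I$ with probability $\tau$ and to $*$ otherwise. Then sample from the corresponding normalized component. The labels are independent of $\omega$.

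Call $v$ *unseen* if no observation has label $v$. When $v$ is unseen, $\omega_v$ remains uniform given the labels, the observations and the other bits.

(a) Let $\kappa=c_dh^d$ be the mass bound in property 3, and let $U_v$ be the open ball of radius $2h/9$ around $y_v$. These balls are disjoint. Given an estimator $\hat\nu$, set $\hat\omega_v=1$ if $\hat\nu(U_v)\ge\kappa/2$, and $\hat\omega_v=0$ otherwise. The number $T$ of wrong bits satisfies
$$\mathbb ET\ge\tfrac12B(1-\tau)^n\ge B/4.$$

Take any coupling $X\sim g_\omega\sharp p$, $Y\sim\hat\nu$. To each wrong bit we attach an event:

- if $\omega_v=1$, the event $\{\|X-y_v\|\le h/9,\ Y\notin U_v\}$;
- if $\omega_v=0$, the event $\{Y\in U_v\}$.

By property 3, each of these events has probability at least $\kappa/2$ and forces $\|X-Y\|\ge h/9$. No outcome belongs to more than two of them. Hence $\mathbb P(\|X-Y\|\ge h/9)\ge\kappa T/4$. Since $T\le B$, we obtain
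$$W_r(\hat\nu,g_\omega\sharp p)\ge\frac h9\Big(\frac{\kappa B}4\Big)^{1/r}\frac TB.$$
Taking expectations proves (a).

(b) Let $N_u$ be the number of unseen indices, so that $\mathbb EN_u=B(1-\tau)^n\ge1$. Since $1-2\tau\le(1-\tau)^2$, we have $\mathbb EN_u^2\le\mathbb EN_u+(\mathbb EN_u)^2$. The Cauchy–Schwarz inequality then gives $\mathbb P(N_u\ge1)\ge1/2$.

On this event, take the first unseen $v$. By property 3, the two values of $\omega_v$ give supports at Hausdorff distance at least $h/3$. They are equally likely, so the triangle inequality bounds the conditional expected loss below by $h/6$. ∎

Multiplying the generators by $K/K_0$ places them in $\mathcal G^s(K)$ and multiplies every risk by $K/K_0$. We use this rescaling in the next two proofs.

### D.3 Proof of Theorem 5.2

For the upper bound, the empirical measure of the observations is $g\sharp p_n$. By Lemma B.1 and the first bound of Proposition 3.2,
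$$\mathbb E\,W_\infty(g\sharp p_n,g\sharp p)\le C_dK\rho_n+2K/n.$$

For the lower bound, take
$$m=\lfloor n^{1/(2ds^2)}\rfloor,\qquad h_0=\frac14\Big(\frac{\log n}{8s^2n}\Big)^{1/d}.$$
Let $J\ge2$ be the smallest integer with $h=2^{-J}L\le h_0$. For large $n$, we have $h\ge h_0/2$ and $h\le n^{-1/(2d)}\le m^{-s^2}$, so Proposition 5.1 applies.

Moreover, $\tau\le\log n/(8s^2n)\le1/2$, which gives $(1-\tau)^n\ge e^{-2n\tau}\ge n^{-1/(4s^2)}$. As $B\ge2^{-d}n^{1/(2s^2)}$, we get $B(1-\tau)^n\ge1$ for large $n$. Lemma D.1(b) concludes the proof. ∎

### D.4 Proof of Theorem 5.3

Take $m=\lfloor n^{1/(ds^2)}\rfloor$, and let $J\ge2$ be the smallest integer with $h=2^{-J}L\le\frac14(2n)^{-1/d}$. Since $L\ge n^{-1/d}/2000$, we have
$$cn^{-1/d}\le h\le n^{-1/d}\le m^{-s^2}.$$
We also have $n\tau\le1/2$ and $B\ge2^{-d}n^{1/s^2}$. Lemma D.1(a) gives the stated bound.

For the comparison, write the manifold exponent as $\frac1d+\frac{s-1}{sr_*+d}$. When $s>1$, it exceeds $\frac1d+\frac{1-s^{-2}}r$ exactly when $r>(1+1/s)(r_*+d/s)$. ∎

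### D.5 Proof of Theorem 5.4

The upper bound is Theorem 4.3. For the lower bound, take $m=1$ and choose $J$ by the rule of Section D.4. The family lies in $\mathcal G^\infty(M^0)$, and Lemma D.1(a) gives a risk of at least $cn^{-1/d-1/r}$.

It remains to prove a lower bound of order $n^{-1/2}$. For $0\le t\le1/2$, the generator $z\mapsto(z_1+tz_1(1-z_1))e_1$ belongs to $\mathcal G^\infty(M^0)$. The law of its first coordinate has mean $1/2+t/6$ and a density on $[0,1]$ within $2t$ of $1$. Its KL divergence from the law at $t=0$ is therefore at most $4t^2$.

Take $t=1/(4\sqrt n)$. By Pinsker's inequality, the laws of the two samples are at total variation distance at most $1/2$. The two distributions are at $W_1$ distance at least $t/6$. Le Cam's two-point method gives a risk of at least $t/24$ in $W_1$, and hence in every $W_r$. ∎
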